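# Re-Evaluating Samples Is Necessary for Fast Policy Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced policy gradient methods find an $\epsilon$-stationary policy from $\tilde O(\epsilon^{-3})$ trajectories, against $O(\epsilon^{-4})$ for REINFORCE. To do so they differentiate the policy a second time on the same trajectory, either at another parameter or through a Hessian. We prove that this second evaluation cannot be avoided. Every randomized algorithm that evaluates each sample once needs $\Omega(\epsilon^{-4})$ samples, even when the gradient noise is additive isotropic Gaussian. This settles the single-query case of mean-squared smooth optimization left open by Arjevani et al. If at most $M$ samples are evaluated twice, we prove the tight bound $\Omega(\epsilon^{-4}/(1+\epsilon^2M))$, which interpolates between $\epsilon^{-4}$ and $\epsilon^{-3}$. Finally, we construct finite MDPs and smooth policy classes on which momentum-based policy gradient needs $\tilde O(\epsilon^{-3})$ trajectories, while every on-policy first-order method needs $\Omega(\epsilon^{-4}/\log^3(1/\epsilon))$.

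## 1. Introduction

Policy gradient methods train a parametric policy by stochastic ascent on its expected return $J(\theta)$. Their main cost is interaction with the environment. Since $J$ is not concave, this cost is usually measured by the number of trajectories needed to reach $\mathbb E\|\nabla J(\theta)\|\le\epsilon$. For REINFORCE (Williams, 1992), the analysis of stochastic gradient descent (SGD) gives $O(\epsilon^{-4})$ (Ghadimi & Lan, 2013).

Variance reduction improves this rate. Following Papini et al. (2018), Xu et al. (2020) and Shen et al. (2019) adapted SARAH/SPIDER (Nguyen et al., 2017; Fang et al., 2018) and obtained $O(\epsilon^{-3})$. Huang et al. (2020) adapted STORM (Cutkosky & Orabona, 2019). Their IS-MBPG and HA-MBPG methods reach $\tilde O(\epsilon^{-3})$ with one trajectory per iteration.

All of these methods re-evaluate the policy on a sampled trajectory, which is why they need importance weights or Hessian-vector products. Later work made re-evaluation more robust (Paczolay et al., 2024; Cesani et al., 2026), or avoided it at the price of stronger smoothness and a slower rate (Fatkhullin et al., 2023). Could a better momentum rule, baseline or preconditioner give the fast rate with no re-evaluation?

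The known lower bounds do not decide this. Arjevani et al. (2023) proved $\Omega(\epsilon^{-4})$ under bounded variance, but their noise is so irregular that re-evaluation does not help either. Under mean-squared smoothness, where it does help, they proved $\Omega(\epsilon^{-3})$. The complexity with one query per sample was left between $\epsilon^{-3}$ and $\epsilon^{-4}$. Paczolay et al. (2024) established both exponents in a black-box model of policy optimization, and asked for constructions that satisfy concrete reward and score assumptions. The $\Omega(\epsilon^{-4})$ bounds of Drori & Shamir (2020) concern SGD-type updates only.

**Table 1.** Samples needed for an $\epsilon$-stationary point. MSS stands for mean-squared smoothness.

| Setting | Reference | Evaluations per sample | Complexity |
|---|---|---|---|
| Bounded variance | Ghadimi & Lan (2013) | one | $O(\epsilon^{-4})$ |
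| Bounded variance, no MSS | Arjevani et al. (2023) | any | $\Omega(\epsilon^{-4})$ |
| MSS | Arjevani et al. (2023) | any | $\Omega(\epsilon^{-3})$ |
| MDP, Assumptions 1–3 | Huang et al. (2020) | two, or Hessian | $\tilde O(\epsilon^{-3})$ |
| Additive Gaussian noise (so MSS) | Theorem 1 | one | $\Omega(\epsilon^{-4})$ |
| MSS | Theorem 2 | two, on $M$ samples | $\Omega(\epsilon^{-4}/(1+\epsilon^2M))$ |
| MDP, Assumptions 1–3 | Theorem 3 | one | $\tilde\Omega(\epsilon^{-4})$ |

### Contributions

1. We prove that SGD is minimax optimal among single-query algorithms under additive Gaussian noise, and hence under mean-squared smoothness. With $p$ Lipschitz derivatives the lower bound is $\Omega(\epsilon^{-3-1/p})$.
2. We determine the trade-off between the total number of samples and the number evaluated twice.
3. We prove that REINFORCE is optimal in $\epsilon$, up to logarithms, among on-policy first-order methods. The assumptions and the success criterion are those of Huang et al. (2020).

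### Notations

We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega$ hide logarithms.

## 2. Background

### 2.1 Reinforcement Learning

An MDP has states $s$, actions $a$, bounded rewards $\mathcal R(s,a)$, a horizon $H$ and a discount factor $\gamma$. A policy $\pi_\theta$ with $\theta\in\mathbb R^d$ induces a law $p(\tau|\theta)$ on trajectories. Its performance is
$$J(\theta)=\mathbb E_{\tau\sim p(\cdot|\theta)}\sum_{h=0}^{H-1}\gamma^h\mathcal R(s_h,a_h).$$

### 2.2 Policy Gradient

Let $g(\tau|\theta)$ be the usual score-function estimator of $\nabla J(\theta)$, and let $w(\tau|\theta',\theta)=p(\tau|\theta')/p(\tau|\theta)$. IS-MBPG corrects its momentum with the term
$$g(\tau_t|\theta_t)-w(\tau_t|\theta_{t-1},\theta_t)\,g(\tau_t|\theta_{t-1}),$$
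which evaluates the trajectory $\tau_t$ at two parameters.

An **on-policy first-order method** chooses a parameter $\theta_t$ in each episode and observes a trajectory from $p(\cdot|\theta_t)$ with its rewards. At each visited state it also observes $\pi_{\theta_t}(\cdot|s_h)$ and its gradient at $\theta_t$. It has no other access to the parameterization. It may know the MDP, randomize, use unlimited memory and computation, and output any $\hat\theta\in\mathbb R^d$.

This class contains REINFORCE and GPOMDP with any step sizes, momentum or extrapolation. It also contains Adam, natural gradient with a Fisher matrix built from the observed scores, and any baseline or critic fitted to this feedback.

### 2.3 Stochastic Gradient Oracles

In the general problem we minimize $F$, where $F(0)-\inf F\le\Delta$, using an unbiased gradient estimator $g$ with
$$\mathbb E\|g(\theta,z)-\nabla F(\theta)\|^2\le\sigma^2,\qquad \mathbb E\|g(\theta,z)-g(\theta',z)\|^2\le L^2\|\theta-\theta'\|^2. \tag{1}$$
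The second condition is mean-squared smoothness.

In each round the algorithm submits one point or a pair of points. A fresh hidden sample $z$ is drawn, and the algorithm receives $g(\cdot,z)$ and the *exact* value of $F$ at the submitted points. An **$(N,M)$-algorithm** is any randomized algorithm that uses at most $N$ rounds, of which at most $M$ are paired.

## 3. Gated Hard Instances

Like Carmon et al. (2020) and Arjevani et al. (2023), we hide $T$ random directions that must be discovered in order. Their chains are not suited to isotropic noise. A weak estimate of one direction can be scaled up until its inner product with that direction is large, and this exposes the next one.

We add a *gate*, which exposes the next direction only after the current one has been located to constant Euclidean accuracy. In dimension $d$ this takes $\Omega(d)$ nats of information. A gradient observed with noise $\mathcal N(0,\nu^2I/d)$ supplies only $O(d/\nu^2)$ nats, so each direction costs $\Omega(\nu^2)$ samples.

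Fix a $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $0\le\psi'\le2$. Put $\chi(r)=1-\psi(2r-1)$. Then $\chi=1$ for $r\le\frac12$, $\chi=0$ for $r\ge1$, and $|\chi'|\le4$.

Each instance has features $y_1(x),\dots,y_T(x)$, functions $D_k(x)\ge0$, and a closed set $\mathcal F\subset\mathbb R$ of *finished* values. At level $k$, let $\kappa$ be the least $j\le k$ with $y_j\notin\mathcal F$, and set $y_\kappa=0$ if there is none. Define the gated term and the set of points that *clear* level $k$ by
$$\Pi_k=\chi(D_k)\,y_\kappa,\qquad \mathcal C_k=\{x:\ D_k\le1,\ y_1,\dots,y_k\in\mathcal F\}.$$

A **gated chain** consists of random secrets $\omega_1,\dots,\omega_T$, functions $f_k$ and sets $\mathcal C_k$ determined by $\omega_1,\dots,\omega_k$, and sets $\mathcal G_k$ of lucky guesses, such that:

- **(G1)** $\mathcal C_{k+1}\cup\mathcal G_{k+1}\subset\mathcal G_k$ for $k<T$;
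- **(G2)** $f_T=f_k$ in a neighborhood of every point outside $\mathcal C_k\cup\mathcal G_k$.

### 3.1 The Smooth Instance

Let $\delta=1/200$, $\eta=1/50$ and $\rho=110\sqrt T$. Define $b$ by $b(0)=b'(0)=0$ and
$$b''(t)=2\psi(t/\delta-1)\,\big(1-\psi(t-3)\big).$$
The secrets are uniformly random orthonormal vectors $u_1,\dots,u_T\in\mathbb R^d$. Set $y_j=\langle u_j,x\rangle$, $\mathcal F=[2,\infty)$, and
$$G_k=x-\sum_{j\le k}b'(y_j)u_j,\qquad D_k=\|G_k\|^2,$$
$$f_k(x)=\tfrac12\|x\|^2-\chi\!\left(\frac{\|x\|^2}{\rho^2}\right)\sum_{j\le k}b(y_j)-\eta\,\Pi_k(x). \tag{2}$$
Let $\mathcal G_k=\{x:\|x\|\le\rho \text{ and } y_j\ge\delta\text{ for some }j>k\}$.

Without the last term of (2), each feature has a shallow trap at $0$ that conceals its direction. The gated term releases the first trapped feature, but only where the rest of the gradient is small.

### 3.2 The Bounded Instance

A performance function is bounded, so it cannot contain the quadratic term of (2). Flattening that term would create easy stationary points far from the origin. We use a periodic construction instead.

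Let $m$ be odd. Let $Z\in\mathbb R^m$ have independent coordinates whose density is the square of a fixed smooth function supported in $[-\frac1{20},\frac1{20}]$. Define the smoothed median
$$Y(v)=\mathbb E\,\operatorname{median}(\cos v_1+Z_1,\dots,\cos v_m+Z_m).$$

Put $n=Tm$ and $d=2n$. Write $x=(x_0,x_1,\dots,x_T)$ with $x_0\in\mathbb R^n$ and $x_j\in\mathbb R^m$ for $j\ge1$. The secrets are $\omega_j=(u_j,\phi_j)$, with $u_j$ uniform on $[-\pi/\sqrt n,\pi/\sqrt n]^n$ and $\phi_j$ uniform on $[0,2\pi)^m$, all independent. Set $y_j=Y(x_j-\phi_j)$ and $\mathcal F=\{|y|\ge\frac12\}$.

Let $\alpha(y)=\psi(8|y|-2)$ and $h(y)=\int_0^y\alpha$. Fix a smooth $\beta$ that vanishes unless $\frac38<|y|<\frac34$ and has $\beta(\pm\frac12)=2$. Fix $\bar\eta\in(0,\frac1{32}]$ with $2\bar\eta\sup|(\beta^2)'|\le\frac14$. For $v\in\mathbb R^n$ let
$$A(v)=\frac1n\sum_i\cos(\sqrt n\,v_i),\qquad Q(v)=\|\nabla A(v)\|^2=\frac1n\sum_i\sin^2(\sqrt n\,v_i).$$
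With $v=x_0-\sum_{j\le k}\alpha(y_j)u_j$, define
$$D_k=4Q(v)+\sum_{j\le k}\beta(y_j)^2,\qquad f_k(x)=A(v)+\sum_{j\le k}h(y_j)+\bar\eta\,\Pi_k(x). \tag{3}$$
Let $\mathcal G_k=\{x:|y_j|\ge\frac14\text{ for some }j>k\}$.

## 4. Complexity Analysis

This section states the results, and Appendix A proves them. For MDPs we use the three assumptions of Huang et al. (2020), which must hold for all parameters in $\mathbb R^d$.

**Assumption 1.** $\|\nabla_\theta\log\pi_\theta(a|s)\|\le M_g$ and $\|\nabla_\theta^2\log\pi_\theta(a|s)\|\le M_h$.

**Assumption 2.** $\mathbb E\|g(\tau|\theta)-\nabla J(\theta)\|^2\le\sigma^2$.

**Assumption 3.** Under $\tau\sim p(\cdot|\theta)$, the weight $w(\tau|\theta',\theta)$ has variance at most $W$.

The two instances have the following properties.

**Proposition 1.** *The smooth instance is a gated chain, and:*

1. *$f_T(0)-\inf f_T\le33T$, and for each $r\ge2$, $\|\nabla^rf_T\|\le C_r$ with $C_r$ depending only on $r$.*
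2. *$\|\nabla f_T\|\ge1/100$ outside $\mathcal C_T$.*
3. *$\nabla f_k(x)=V_k(x)+\zeta_k(x)u_k$, where $|\zeta_k|\le C$ and $\|\nabla\zeta_k\|\le C$. Both $f_k(x)$ and $V_k(x)$ depend on $u_k$ only through $\langle u_k,x\rangle$.*
4. *If $x\in\mathcal C_k$, its projection $\bar x$ orthogonal to $u_1,\dots,u_{k-1}$ satisfies $\langle\bar x,u_k\rangle^2\ge\frac45\|\bar x\|^2>0$.*

**Proposition 2.** *The bounded instance is a gated chain. There is an absolute constant $C_0$ such that, with $\mathcal U_k=\{\|[u_1,\dots,u_k]\|\le C_0\}$:*

1. *$\mathbb P(\mathcal U_T)\ge1-2e^{-n}$.*
2. *$|f_T|\le3T$. On $\mathcal U_T$, also $\|\nabla f_T\|\le C\sqrt T$ and $\|\nabla^2f_T\|\le C$.*
3. *On $\mathcal U_k$, the value and gradient of $f_k-\sum_{j\le k}h(y_j)$ are bounded by $C$.*
4. *$\|\nabla f_T\|\ge c/\sqrt m$ outside $\mathcal C_T$.*

### 4.1 Complexity Analysis of Single-Query Algorithms

**Theorem 1.** *For every integer $p\ge1$ there is $c_p>0$ with the following property. Let $\Delta,\sigma,\epsilon,L_1,\dots,L_p>0$, put $\Gamma=\min_{j\le p}(L_j/\epsilon)^{1/j}$, and assume $c_p\Delta\Gamma\ge\epsilon$. There is a dimension $d=\tilde O(\sigma^2/\epsilon^2+\Delta\Gamma/\epsilon)$ in which every $(N,0)$-algorithm with*
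$$N\le c_p\,\frac{\Delta\Gamma\sigma^2}{\epsilon^3}$$
*has $\mathbb P(\|\nabla F(\hat\theta)\|\ge3\epsilon)\ge\frac34$ on some instance of the form*
$$g(\theta,z)=\nabla F(\theta)+z,\qquad z\sim\mathcal N(0,\sigma^2I/d),$$
*where $F(0)-\inf F\le\Delta$ and $\|\nabla^{j+1}F\|\le L_j$ for $1\le j\le p$. The same holds when $z$ is conditioned on $\|z\|\le2\sigma$.*

**Remark 1.** For $p=1$ the bound is $\Omega(\Delta L_1\sigma^2/\epsilon^4)$, which SGD attains when $\sigma\ge\epsilon$. Condition (1) holds with $L=L_1$, and every sample loss $F(\theta)+\langle z,\theta\rangle$ is itself $L_1$-smooth.

On these instances a paired round gives an exact gradient difference. One estimate of $\nabla F(0)$ followed by gradient descent then takes $O((\Delta L_1+\sigma^2)/\epsilon^2)$ rounds. So the second evaluation lowers the complexity from $\epsilon^{-4}$ to $\epsilon^{-2}$.

**Remark 2.** For fixed $L_1,\dots,L_p$ and small $\epsilon$, the bound is $\Omega(\epsilon^{-3-1/p})$. Extrapolated momentum attains this exponent, as shown by Cutkosky & Mehta (2020) for $p=2$ and by He (2024) for general $p$. For $p=2$ and general bounded-variance noise, the exponent $7/2$ appears in a lower bound of Arjevani et al. (2020).

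### 4.2 Complexity Analysis of Limited Re-Evaluation

**Theorem 2.** *There is $c>0$ with the following property. Let $K=L\Delta/\epsilon^2$ and assume $cK^2\ge K+M$. There is a dimension $d=\tilde O(\sigma^2/\epsilon^2+K)$ in which every $(N,M)$-algorithm with*
$$N\le c\,\frac{\sigma^2}{\epsilon^2}\cdot\frac{K^2}{K+M}$$
*has $\mathbb P(\|\nabla F(\hat\theta)\|\ge3\epsilon)\ge\frac34$ on some instance satisfying (1) and $F(0)-\inf F\le\Delta$.*

**Remark 3.** For every integer $1\le q\le\min(K,\sigma/\epsilon)$, SARAH with epoch length $q$ succeeds with $M=O(qK)$ and $N=O(K\sigma^2/(q\epsilon^2))$; see Appendix A.2. Hence Theorem 2 is tight along the whole curve from SGD to full variance reduction. In particular, an $O(\epsilon^{-3})$ algorithm in this model must re-evaluate a constant fraction of its samples.

### 4.3 Complexity Analysis of On-Policy Methods

**Theorem 3.** *There are $c,\epsilon_0>0$ such that, for all $0<\epsilon<\epsilon_0$, $H\ge1$ and $\gamma\in(0,1)$, there exist a dimension $d=\Theta(\epsilon^{-2})$ and a finite MDP with two actions and rewards in $[0,1]$ for which the following holds. Every on-policy first-order method that uses at most*
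$$\frac{c}{\epsilon^4\log^3(1/\epsilon)}$$
*trajectories has $\mathbb P(\|\nabla J(\hat\theta)\|\ge3\epsilon)\ge\frac12$ on some policy class satisfying Assumptions 1–3 with $M_g=\sigma=1$ and $M_h=W=2$.*

**Remark 4.** Such a method has $\mathbb E\|\nabla J(\hat\theta)\|>\epsilon$. On the same problems, the methods of Huang et al. (2020) succeed with $\tilde O(\epsilon^{-3})$ trajectories for fixed $H$ and $\gamma$. No processing of on-policy gradients can therefore replace their correction terms. Restricting access to the parameterization is essential here, since a method with full access could run IS-MBPG.

## 5. Conclusion

The improvement from $\epsilon^{-4}$ to $\epsilon^{-3}$ requires evaluating samples more than once. Without re-evaluation, SGD is optimal even under additive Gaussian noise, and REINFORCE is optimal up to logarithms under the standard assumptions on policies. Like earlier dimension-free lower bounds, ours let the dimension grow with $1/\epsilon$. We do not determine the optimal dependence on the horizon, or whether the logarithms in Theorem 3 can be removed.

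## A. Supplementary Materials

We first prove three lemmas shared by both instances.

**Lemma 1.** *Suppose $D_k$ and the $y_j$ are smooth, and $D_k>1$ whenever some $y_j$ with $j\le k$ lies on the boundary of $\mathcal F$.*

*(a) $\Pi_k$ is smooth. Suppose that on $\{D_k\le1\}$, $|y_\kappa|$ and the derivatives of $D_k$ and of each $y_j$ of orders $1,\dots,r$ are bounded by $a$. Then the derivatives of $\Pi_k$ of orders $0,\dots,r$ are bounded in terms of $a$ and $r$ only. The same holds for $\chi'(D_k)y_\kappa$ and $\chi(D_k)\mathbf 1\{\kappa=k\}$.*

*(b) If $x\notin\mathcal C_k$ and $D_T=D_k$ near $x$, then $\Pi_T=\Pi_k$ near $x$.*

*Proof.* The functions in (a) vanish on the open set $\{D_k>1\}$. At any other point no feature lies on the boundary of $\mathcal F$, so $\kappa$ is locally constant. The chain and product rules give (a).

In (b), either $D_k(x)>1$ or some feature with $j\le k$ is unfinished. Both conditions are open, and each implies $\Pi_T=\Pi_k$. ∎

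Give each round a cost of at least $1$. The **staged oracle** of a gated chain keeps a counter $k$, initially $1$. If a submitted round contains a point of $\mathcal C_k$, stage $k$ is *completed* and the counter increases by one. The interaction halts if stage $T$ is completed. Otherwise the round is answered with the function indexed by the updated counter, in place of $f_T$. The output counts as a final, unanswered round.

The *cost of stage $k$* is the total cost of the rounds answered with $f_k$. A *guess* is a point of $\mathcal G_k$ submitted while the counter is $k$. Up to and including the submission that completes stage $k$, the interaction depends on the secrets only through $\omega_1,\dots,\omega_k$.

**Lemma 2.** *Consider an algorithm of total cost at most $T\mu$. Suppose that against the staged oracle, with probability at least $7/8$, it makes no guess and completes no stage at cost at most $\mu$. Then against the oracle for $f_T$ its output lies in $\mathcal C_T$ with probability at most $1/8$.*

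*Proof.* Run both interactions with the same randomness and work on the stated event. Completing all stages would cost more than $T\mu$, so stage $T$ is never completed.

Consider a round submitted at counter $k$. Its points lie outside $\mathcal G_k$. If they also lie outside $\mathcal C_k$, the two oracles agree by (G2). Otherwise, by (G1), they lie outside $\mathcal C_{k+1}\cup\mathcal G_{k+1}$, and (G2) applies at level $k+1$. So the two runs coincide.

An output in $\mathcal C_T$ would be a guess if $k<T$, by (G1), and would complete stage $T$ if $k=T$. Neither happens. ∎

The next lemma is a standard change of measure. Simchowitz et al. (2018) use likelihood-ratio moments in a similar way for query lower bounds.

**Lemma 3.** *Let $\mathbb P$ and $\mathbb P_0$ describe finite interactions with the same algorithm and the same prior on the secret. Given the secret and the past, suppose the noisy part of answer $i$ is Gaussian with the same covariance $\Sigma_i$ under both laws, and that the means differ by $e_i$. Suppose any exact part is the same under both laws. If $\sum_ie_i^\top\Sigma_i^{-1}e_i\le I$ whenever the secret lies in $\mathcal U$, then every event $\mathcal E$ satisfies*
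$$\mathbb P(\mathcal E\cap\mathcal U)\le\sqrt{e^{I}\,\mathbb P_0(\mathcal E)}.$$

*Proof.* Under $\mathbb P_0$, the likelihood ratio of answer $i$ has conditional second moment $\exp(e_i^\top\Sigma_i^{-1}e_i)$. So the full ratio $\Lambda$ satisfies $\mathbb E_0[\Lambda^2\exp(-\sum_ie_i^\top\Sigma_i^{-1}e_i)]=1$, and hence $\mathbb E_0[\Lambda^2\mathbf 1_{\mathcal U}]\le e^I$. Apply Cauchy–Schwarz to $\mathbb E_0[\Lambda\mathbf 1_{\mathcal U}\mathbf 1_{\mathcal E}]$. ∎

### A.1 Complexity Analysis of Single-Query Algorithms

**Proof of Proposition 1.** We have $b=0$ on $(-\infty,\delta]$, $0\le b''\le2$ and $0\le b'\le8$. Also $b'(t)\ge2(t-2\delta)$ on $[2\delta,3]$. Hence
$$t-b'(t)\le2\delta\ \text{ for } t\le2,\qquad 2-b'(2)<-1. \tag{4}$$
Since $\langle G_k,u_j\rangle=y_j-b'(y_j)$ for $j\le k$, Lemma 1 applies.

The Jacobian $I-\sum_jb''(y_j)u_ju_j^\top$ of $G_k$ has norm at most $1$. On $\{D_k\le1\}$ we therefore have
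$$\|x\|\le9\sqrt T,\qquad |y_\kappa|\le2,\qquad\|\nabla D_k\|\le2. \tag{5}$$
It follows that $|\Pi_k|\le2$ and $\|\nabla\Pi_k\|\le1+4\cdot2\cdot2=17$ everywhere.

Property (G1) follows from (5) and the definitions. For (G2), take $x\notin\mathcal C_k\cup\mathcal G_k$. If $\|x\|>\rho$, both functions equal $\frac12\|x\|^2$ near $x$. Otherwise $y_j<\delta$ near $x$ for all $j>k$. The sums in (2) then agree, $D_T=D_k$, and Lemma 1(b) applies.

*Item 1.* Let $S=\sum_jb(y_j)$. Then $0\le S\le8\sqrt T\|x\|$ and $\|\nabla S\|\le8\sqrt T$. So $f_T\ge-32T-2\eta$, while $f_T(0)=0$.

By orthonormality, $\|\nabla^rS\|\le\sup|b^{(r)}|$ for $r\ge2$. On $\|x\|\le\rho$ we have $S=O(\rho^2)$ and $\|\nabla S\|=O(\rho)$, and the $i$-th derivative of $\chi(\|x\|^2/\rho^2)$ is $O(\rho^{-i})$. The product rule bounds each derivative of order $r\ge2$ of the middle term in (2) by a constant depending only on $r$.

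Orthonormality also gives $\|\nabla^rG_k\|\le1+\sup|b^{(r+1)}|$ for $r\ge1$. So the derivatives of $D_k$ are bounded on $\{D_k\le1\}$, and Lemma 1(a) handles the last term.

*Item 2.* The gradient of the middle term vanishes for $\|x\|>\rho$, and elsewhere has norm at most
$$8\sqrt T+4\cdot\frac{2\|x\|}{\rho^2}\cdot8\sqrt T\|x\|\le72\sqrt T.$$
If $\|x\|\ge\rho/\sqrt2>77\sqrt T$, the gated term vanishes near $x$, and so $\|\nabla f_T\|\ge5$.

Otherwise $\nabla f_T=G_T-\eta\nabla\Pi_T$. If $D_T\ge\frac12$, this has norm at least $1/\sqrt2-17/50>1/100$. If $D_T<\frac12$ and $x\notin\mathcal C_T$, then $\kappa$ exists and $\nabla\Pi_T=u_\kappa$. By (4),
$$\langle\nabla f_T,u_\kappa\rangle\le2\delta-\eta=-1/100.$$

*Item 3.* Put $B(t)=b'(t)^2-2tb'(t)$, so that $D_k=\|x\|^2+\sum_{j\le k}B(y_j)$. Thus $f_k$ is a function of $(\|x\|^2,y_1,\dots,y_k)$. Its gradient is a combination of $x,u_1,\dots,u_k$ whose coefficients are functions of the same numbers. The coefficient of $u_k$ is
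$$\zeta_k=-\chi(\|x\|^2/\rho^2)\,b'(y_k)-\eta\chi(D_k)\mathbf 1\{\kappa=k\}-\eta\chi'(D_k)\,y_\kappa B'(y_k).$$
Because $b''$ has compact support, $B'$ and $B''$ are bounded. Lemma 1(a) then bounds $\zeta_k$ and its gradient.

*Item 4.* The components of $x$ and $G_k$ orthogonal to $u_1,\dots,u_k$ are equal, so they have norm at most $1$. Also $y_k\ge2$. ∎

**Lemma 4.** *There are $c_*,C>0$ such that the following holds for all $\nu,\ell>0$ and all*
$$d\ge C\big(\nu^2+T\log(2T(1+\nu^2))\big).$$
*Let an oracle return $f_T$ and $\nabla f_T+\xi$ for the smooth instance. Here $\xi$ is a centered Gaussian field, drawn afresh in each round, with*
$$\operatorname{Cov}(\xi(x),\xi(x'))=\frac{\nu^2}{d}\,e^{-\|x-x'\|^2/\ell^2}I.$$
*Then any $(N,M)$-algorithm with $N+\ell^2M\le c_*T\nu^2$ outputs a point of $\mathcal C_T$ with probability at most $1/8$.*

*Proof.* Charge $1$ for a single round and $1+\ell^2$ for a paired round. Put $\mu=c_*\nu^2$, with $c_*\le1$ chosen below. We verify the hypothesis of Lemma 2. We may assume $d\ge2T$.

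*Guesses.* Fix $k<j$. Given $u_1,\dots,u_k$, the vector $u_j$ is uniform on the unit sphere of a space of dimension $d-k\ge d/2$. It is conditionally independent of the points submitted at counter $k$. A cap $\{\langle e,u\rangle\ge r\}$ of the unit sphere in $\mathbb R^D$, with $\|e\|=1$, has measure at most $e^{-Dr^2/2}$ (Ball, 1997). So a guess occurs with probability at most
$$(2N+1)\,T^2\exp\!\big(-d\delta^2/(4\rho^2)\big)\le1/16$$
when $C$ is large.

*A reference experiment.* Suppose stage $k$ is reached. Condition on $u_1,\dots,u_{k-1}$, the algorithm's seed and the interaction so far. Then $u_k$ is uniform on the unit sphere of a space $E$ of dimension $D=d-k+1\ge d/2$.

Let $\mathbb P$ keep answering with $f_k$ until the algorithm stops or the next answer would raise the cost of this stage above $\mu$. At most $n_*=2\lfloor\mu\rfloor+2\le D/2$ points are submitted. Let $\mathcal E$ be the event that one of them lies in $\mathcal C_k$. Completing the stage at cost at most $\mu$ implies $\mathcal E$. Let $\mathbb P_0$ be the same experiment with $\nabla f_k$ replaced by $V_k$.

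Under $\mathbb P_0$, fix the noise as well. By Proposition 1(3), the algorithm then learns about $u_k$ only through the numbers $\langle u_k,x\rangle$. Project the submitted points onto $E$, apply Gram–Schmidt in order, and pad to $n_*$ orthonormal vectors. Each vector depends only on the coordinates of $u_k$ along the earlier ones. By rotation invariance, the $n_*$ coordinates have the law of the first $n_*$ coordinates of a uniform unit vector.

By Proposition 1(4), $\mathcal E$ forces the squares of these coordinates to sum to at least $4/5$. Let $X,X'$ be independent chi-square variables with $n_*$ and $D-n_*$ degrees of freedom. Then
$$\mathbb P_0(\mathcal E)\le\Pr(X\ge4X')\le\mathbb E\,e^{X/4-X'}=2^{n_*/2}\,3^{-(D-n_*)/2}\le(2/3)^{D/4}\le e^{-d/20}.$$

*Change of measure.* A single round contributes $d\,\zeta_k(x)^2/\nu^2$ to the sum in Lemma 3. For a pair at distance $r>0$, put $\varrho=e^{-r^2/\ell^2}$. Its contribution is
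$$\frac d{\nu^2}\left[\frac{(\zeta_k(x)+\zeta_k(x'))^2}{2(1+\varrho)}+\frac{(\zeta_k(x)-\zeta_k(x'))^2}{2(1-\varrho)}\right].$$
A pair with $r=0$ is answered as a single point.

Now $1-\varrho\ge\frac12\min(r^2/\ell^2,1)$, and $\zeta_k$ is bounded and Lipschitz. So every round contributes at most $C'd/\nu^2$ times its cost, for an absolute constant $C'\ge1$. Take $c_*=1/(40C')$. Lemma 3 with $I=d/40$ gives $\mathbb P(\mathcal E)\le e^{-d/80}$. Summing over the stages gives $Te^{-d/80}\le1/16$, and Lemma 2 applies. ∎

**Proof of Theorem 1.** For $\lambda>0$ put
$$F(\theta)=300\epsilon\lambda\,f_T(\theta/\lambda),\qquad T=\left\lfloor\frac{\Delta}{9900\,\epsilon\lambda}\right\rfloor,\qquad\nu=\frac{\sigma}{300\epsilon}. \tag{6}$$
By Proposition 1, the initial gap is at most $\Delta$, and $\|\nabla F(\theta)\|\ge3\epsilon$ unless $\theta/\lambda\in\mathcal C_T$. Moreover $\|\nabla^{j+1}F\|\le300C_{j+1}\epsilon\lambda^{-j}$.

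Choose $\lambda=a_p/\Gamma$, with $a_p$ large enough that this is at most $L_j$ for all $j\le p$. For small $c_p$ we have $T\ge1$, and so $T\ge\Delta\Gamma/(19800a_p\epsilon)$. Decreasing $c_p$ if necessary gives $N\le c_*T\nu^2$.

After rescaling, the oracle is that of Lemma 4 with single rounds only. Averaged over the secrets, $\|\nabla F(\hat\theta)\|\ge3\epsilon$ with probability at least $7/8$. Hence this also holds for some fixed choice of secrets.

Finally, $\mathbb P(\|z\|>2\sigma)\le e^{-d/2}$. Conditioning the noise changes the law of the interaction by at most $Ne^{-d/2}\le1/8$ in total variation. ∎

### A.2 Complexity Analysis of Limited Re-Evaluation

**Proof of Theorem 2.** Use (6) with
$$\lambda=a\,\frac\epsilon L\cdot\frac{K+M}K,\qquad\ell=\frac{2\sigma}{L\lambda},$$
where $a$ is a large absolute constant. Then $\|\nabla^2F\|\le L/\sqrt2$. Let $g(\theta,\xi)=\nabla F(\theta)+300\epsilon\,\xi(\theta/\lambda)$, with $\xi$ as in Lemma 4. This estimator is unbiased with variance $\sigma^2$, and
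$$\mathbb E\|g(\theta,\xi)-g(\theta',\xi)\|^2\le\Big(\frac{L^2}2+\frac{2\sigma^2}{\lambda^2\ell^2}\Big)\|\theta-\theta'\|^2=L^2\|\theta-\theta'\|^2.$$
So (1) holds.

Write $N_*=\sigma^2K^2/(\epsilon^2(K+M))$. If $c\le1/(9900a)$, then $T\ge1$, and for an absolute constant $c'>0$,
$$c_*T\nu^2\ge\frac{c'}aN_*,\qquad \ell^2M\le\frac4{a^2}N_*.$$
Take $a\ge8/c'$ and $c\le c'/(2a)$. Then $N\le cN_*$ implies $N+\ell^2M\le c_*T\nu^2$. Apply Lemma 4 and fix the secrets as before. ∎

**The upper bound in Remark 3.** We recall the known argument (Fang et al., 2018; Wang et al., 2019). Take $K'=\lceil8K\rceil$ steps $\theta_{t+1}=\theta_t-v_t/(2L)$. At the first step and every $q$ steps thereafter, let $v_t$ average $\lceil2\sigma^2/\epsilon^2\rceil$ fresh gradients. At the other steps, add to $v_{t-1}$ the average of $q$ paired differences $g(\theta_t,z)-g(\theta_{t-1},z)$.

Let $e_t=v_t-\nabla F(\theta_t)$. By (1), each paired step adds at most $\mathbb E\|v_{t-1}\|^2/(4q)$ to the mean squared error, and this persists for at most $q$ steps. Thus
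$$\sum_t\mathbb E\|e_t\|^2\le\frac{K'\epsilon^2}2+\frac14\sum_t\mathbb E\|v_t\|^2.$$
Smoothness gives
$$F(\theta_{t+1})\le F(\theta_t)-\frac1{4L}\Big(\|\nabla F(\theta_t)\|^2+\tfrac12\|v_t\|^2-\|e_t\|^2\Big).$$
Summing yields $\frac1{K'}\sum_t\mathbb E\|\nabla F(\theta_t)\|^2\le\epsilon^2$. The method uses at most $qK'$ paired rounds and $\lceil K'/q\rceil\lceil2\sigma^2/\epsilon^2\rceil$ single rounds, which gives the stated bounds.

### A.3 Complexity Analysis of On-Policy Methods

**Lemma 5.** *The function $Y$ is smooth, and:*

1. *$|Y|\le21/20$, $\|\nabla Y\|\le1$ and $\|\nabla^2Y\|\le C$.*
2. *$\|\nabla Y\|\ge2/(5\sqrt m)$ wherever $|Y|\le3/4$.*
3. *If $v$ is uniform modulo $2\pi$, then $\mathbb P(|Y(v)|\ge1/4)\le2e^{-m/125}$.*

*Proof.* Let $\Phi(t)=\mathbb E\operatorname{median}(t+Z)$. This function is smooth and lies within $1/20$ of $\operatorname{median}(t)$. Its partial derivative $p_i$ is the probability that coordinate $i$ attains the median. So $p_i\ge0$ and $\sum_ip_i=1$.

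The one-dimensional density has finite Fisher information $\mathcal I$, because it is the square of a smooth compactly supported function. Differentiating the density in $\nabla\Phi(t)=\mathbb E\,\nabla\operatorname{median}(t+Z)$ and applying Cauchy–Schwarz gives $\|\nabla^2\Phi\|\le\sqrt{\mathcal I}$. Composing with the cosine proves item 1.

If $p_i>0$, then $t_i$ is within $2/20$ of $\operatorname{median}(t)$. When $|Y|\le3/4$ this gives $|\cos v_i|\le9/10$, and so $|\sin v_i|\ge2/5$. Therefore
$$\|\nabla Y\|^2=\sum_ip_i^2\sin^2v_i\ge\frac4{25m}.$$

For item 3, at least half of the cosines must be at least $1/5$, or at least half must be at most $-1/5$. Each cosine meets a given one of these conditions with probability $\arccos(1/5)/\pi<0.436$. Hoeffding's inequality finishes the proof. ∎

**Proof of Proposition 2.** If $|y_j|=1/2$ for some $j\le k$, then $D_k\ge4$, so Lemma 1 applies. Property (G1) is immediate. Since $\alpha,h,\beta$ vanish for $|y|\le1/4$, property (G2) follows from Lemma 1(b).

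*Item 1.* The $n\times T$ matrix $\sqrt n\,[u_1,\dots,u_T]$ has independent centered entries bounded by $\pi$. Such a matrix has norm at most $C(\sqrt n+\sqrt T+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). Take $t=\sqrt n$.

*Items 2 and 3.* The bound on $|f_T|$ follows from $|h(y)|\le|y|$. Next, regard $f_k$ as a function of $(x_0,y)$. On $\mathcal U_k$, the map $(x_0,y)\mapsto v$ has bounded first and second derivatives. The gradients and Hessians of $A$ and $Q$ have norm at most $2$. The sum $\sum_j\beta(y_j)^2$ has a bounded diagonal Hessian, and its gradient has norm at most $2\sup|\beta'|$ on $\{D_k\le1\}$.

By Lemma 1(a), $A(v)+\bar\eta\Pi_k$ therefore has bounded value, gradient and Hessian in $(x_0,y)$. The sum $\sum_jh(y_j)$ has partial derivatives in $[0,1]$ and a bounded diagonal Hessian.

Now substitute $y_j=Y(x_j-\phi_j)$. The features use disjoint blocks, so the Jacobian of this substitution has norm at most $1$. The additional Hessian term is block diagonal, with bounded blocks $(\partial f_k/\partial y_j)\nabla^2Y$. Both items follow.

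*Item 4.* Write $f=f_T$ and $D=D_T$. We have
$$\nabla_{x_0}f=\nabla A+4\bar\eta\chi'(D)\,y_\kappa\nabla Q.$$
Since $\|\nabla Q\|\le2\|\nabla A\|$, $|y_\kappa|\le\frac12$ and $\bar\eta\le\frac1{32}$, this gives $\|\nabla_{x_0}f\|\ge\frac12\sqrt Q$. We may assume $\|\nabla_{x_0}f\|<\bar\eta/102$, since otherwise the claim holds. Then $4Q<\frac12$. Also
$$\frac{\partial f}{\partial y_j}=-\alpha'(y_j)\langle u_j,\nabla_{x_0}f\rangle+\alpha(y_j)+\bar\eta\chi'(D)\,y_\kappa(\beta^2)'(y_j)+\bar\eta\chi(D)\mathbf 1\{j=\kappa\}.$$
The first term has absolute value at most $16\pi\bar\eta/102<\bar\eta/2$. The third has absolute value at most $1/4$. The other two are nonnegative.

If $\frac38\le|y_j|\le\frac34$ for some $j$, then $\alpha(y_j)=1$ and $\partial f/\partial y_j\ge\frac12$. If there is no such $j$, then $D=4Q<\frac12$. In that case $x\notin\mathcal C_T$ implies that $\kappa$ exists, and $\partial f/\partial y_\kappa\ge\bar\eta/2$.

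In both cases some $j$ has $|y_j|\le\frac34$ and $\partial f/\partial y_j\ge\bar\eta/2$. Lemma 5(2) gives $\|\nabla_{x_j}f\|\ge\bar\eta/(5\sqrt m)$. ∎

**Proof of Theorem 3.** Throughout, $\epsilon$ is sufficiently small.

*Step 1: scaling.* Let $m$ be the least odd integer above $1200\log(1/\epsilon)$. Using the bounded instance, put
$$F(\theta)=c_1\lambda^2f_T(\theta/\lambda),\qquad T=\lfloor\lambda^{-2}\rfloor.$$
By Proposition 2, a small absolute $c_1$ ensures $|F|\le1/8$. On $\mathcal U_T$ it also ensures $\|\nabla F\|\le1/8$ and $\|\nabla^2F\|\le1/8$.

Choose $\lambda=\Theta(\epsilon\sqrt m)$ so that $\|\nabla F(\theta)\|\ge3\epsilon$ whenever $\theta/\lambda\notin\mathcal C_T$. Then $d=2Tm=\Theta(\epsilon^{-2})$.

*Step 2: a Gaussian experiment.* Let $\varsigma^2=1/(256md)$. Suppose each round costs $1$ and returns, at a single point,
$$(F(\theta),\nabla F(\theta))+\mathcal N(0,\varsigma^2I_{d+1}). \tag{7}$$
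Put $\mu=c_2/(\lambda^2m)$ for a small absolute $c_2$. We claim that an algorithm with
$$N\le T\mu=\Theta\big(\epsilon^{-4}m^{-3}\big)$$
rounds has $\hat\theta/\lambda\in\mathcal C_T$ with probability at most $1/8$. Note that $N\le\epsilon^{-4}$ and $T\le\epsilon^{-2}$.

Consider the staged oracle. For $j>k$, the points submitted at counter $k$ are independent of $\phi_j$. By Lemma 5(3), a guess occurs with probability at most $2(N+1)T^2e^{-m/125}\le1/16$.

For stage $k$, condition on the earlier secrets and the past, and define $\mathbb P$ and $\mathcal E$ as in Lemma 4. Let $\mathbb P_0$ answer with $\sum_{j\le k}h(y_j)$ in place of $f_k$. Under $\mathbb P_0$, the vector $u_k$ is independent of $\phi_k$ and the submitted points.

A point of $\mathcal C_k$ has $\alpha(y_k)=1$ and $Q(v)\le1/4$. When $\alpha(y_k)=1$, the numbers $\sqrt n\,v_i$ are independent and uniform modulo $2\pi$, so $Q(v)$ has mean $1/2$. Hoeffding's inequality gives
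$$\mathbb P_0(\mathcal E)\le(N+1)e^{-n/8}\le e^{-d/20}.$$

On $\mathcal U_k$, Proposition 2(3) shows that the two means of each answer differ by at most $C\lambda$. The sum in Lemma 3 is thus at most $\mu C^2\lambda^2/\varsigma^2\le d/40$ for small $c_2$. So $\mathbb P(\mathcal E\cap\mathcal U_k)\le e^{-d/80}$.

Since $\mathcal U_T\subset\mathcal U_k$, some stage is completed at cost at most $\mu$ with probability at most $Te^{-d/80}+2e^{-n}\le1/16$. Lemma 2 proves the claim.

*Step 3: bounded noise.* For independent $z_i,z_i'\sim\mathcal N(0,\varsigma^2)$, define
$$\xi(\theta)=\frac1{\sqrt d}\sum_{i=1}^d\Big(z_i\sin(\sqrt d\,\theta_i)+z_i'\cos(\sqrt d\,\theta_i)\Big).$$
Rotating each pair $(z_i,z_i')$ shows that $(\xi(\theta),\nabla\xi(\theta))\sim\mathcal N(0,\varsigma^2I_{d+1})$ for every fixed $\theta$.

Condition all coefficients to have absolute value at most $1/(16\sqrt d)=\sqrt m\,\varsigma$. This removes probability at most $4de^{-m/2}$ and leaves the law symmetric. The conditioned field satisfies
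$$|\xi|\le\tfrac18,\qquad\|\nabla\xi\|\le\tfrac18,\qquad\|\nabla^2\xi\|\le\tfrac18\qquad\text{on }\mathbb R^d.$$

*Step 4: the MDP and the policy class.* Let $n_0=\lceil16\epsilon^{-8}\rceil$. The initial state is uniform on $2n_0$ states. Action $a\in\{0,1\}$ earns reward $a$ and leads to an absorbing state with zero reward, where the policy is uniform.

Draw $n_0$ independent conditioned fields. Assign these fields and their negatives to the initial states by a uniformly random bijection, and write $\xi_s$ for the field of state $s$. Define
$$\pi_\theta(1|s)=\tfrac12+F(\theta)+\xi_s(\theta)\in[\tfrac14,\tfrac34].$$
The fields cancel in pairs, so $J=\frac12+F$ exactly.

On $\mathcal U_T$, the gradient and Hessian of $\pi_\theta$ have norm at most $1/4$. This gives $M_g=1$ and $M_h=2$. It also gives $\|g(\tau|\theta)\|\le1$, so $\sigma=1$. Importance weights have mean $1$ and are at most $3$, so $W=2$.

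*Step 5: reduction.* The feedback from an episode can be generated from the label $s$ and the value and gradient of $F+\xi_s$ at the sampling parameter.

Except with probability $N^2/n_0$, no field is met twice, with either sign. Conditional on this, the labels are uniformly random distinct states, independent of the fields, and the fields met are independent draws from the conditioned law. So an on-policy first-order method can be simulated in experiment (7) up to total variation
$$N^2/n_0+4dNe^{-m/2}\le1/8.$$

By Step 2, $\hat\theta/\lambda\in\mathcal C_T$ with probability at most $1/4$, averaged over the random policy class. Since $\mathbb P(\mathcal U_T)\ge1/2$, this probability is at most $1/2$ for some fixed policy class satisfying $\mathcal U_T$. That class obeys Assumptions 1–3, and by Step 1 it has $\mathbb P(\|\nabla J(\hat\theta)\|\ge3\epsilon)\ge1/2$. ∎
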